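\documentclass[aps,pre,onecolumn,amsmath,amsfonts,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\medskip}
\begin{document}
\title{Reading a game from its non-Gaussian fluctuations:\\
Inverse results for the frequency-dependent Moran process with mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Finite-size fluctuations in evolutionary games are commonly treated as
Gaussian. We determine what this approximation discards. We consider the Moran
process with $N$ agents, any number $d$ of strategies, a positive payoff matrix
of rank at least two, and fixed positive mutation probabilities that do not
depend on the parent. On any compact set of such parameters and for all large
$N$, the stationary distribution determines the mutation probabilities and, up
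to a factor, the payoff matrix. No stability, reversibility or genericity is
assumed. More holds if the mutation probabilities are known and the mean-field
dynamics has a linearly stable, globally attracting equilibrium. The Gaussian
approximation then leaves at least $d(d-1)/2$ parameters of the normalized
payoff matrix undetermined, whereas the cumulants up to an order depending only
on $d$ determine all of them. For almost every such game order three is enough,
and the game can be estimated consistently from $M$ independent snapshots of
the population if and only if $M/N\to\infty$.
\end{abstract}
\maketitle

In a finite population the frequencies of competing strategies never come to
rest. The usual model for these fluctuations is the frequency-dependent Moran
process \cite{Nowak,Taylor}. For two strategies and rare mutations, Claussen
and Traulsen \cite{CT} obtained its stationary distribution in closed form.
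They found that its shape depends on the payoff matrix and can be far from
Gaussian, and they raised the question of when Gaussian noise is an adequate
substitute for the intrinsic noise.

Later work supplied diffusion approximations \cite{TCH}, large deviations and
third moments for two strategies \cite{AM,DG}, and mean abundances under weak
selection \cite{Antal}. With three or more strategies detailed balance
generally fails \cite{HF,BA}, and no closed form is known for general games.
All these studies lead from the game to the distribution. To see how much the
deviations from a Gaussian matter, one can go in the opposite direction and ask
how much of the game they contain. This is also the question faced by an
observer who can count the strategies in many independent populations, but
cannot follow any of them in time.

For linear stochastic systems, it is known that the stationary covariance
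identifies the drift only under structural assumptions \cite{Dettling}. The
closest result to ours is due to Recke and Hansen \cite{RH}. They show that
higher cumulants identify a generic linear drift, up to a factor, when the
system is driven by external non-Gaussian L\'evy noise with independent
components. Schlicke \cite{Schlicke} suggests a similar use of third-order
statistics of birth and death noise in a spatial model, and leaves it open.
These results do not cover the Moran process. Its drift is nonlinear, its noise
is generated by the game itself, and its deviations from a Gaussian near a
stable equilibrium fade as the population grows.

\paragraph*{\sl Our aim} is to solve this inverse problem for any number of
strategies, with positive payoffs and fixed parent-independent mutation.
Theorem~\ref{T1} shows that in a large population the stationary distribution
determines every payoff matrix of rank at least two, up to a factor and with a
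Lipschitz bound. It covers multistable, cyclic and chaotic games alike. For
games with a linearly stable, globally attracting equilibrium and known
mutation probabilities, Theorem~\ref{T2} reduces the data to finitely many
cumulants, generically three. For the same games, Theorem~\ref{T3} answers the
question of Ref.~\cite{CT} in statistical terms. No test detects a failure of
the Gaussian approximation from $o(N)$ snapshots, while $M\gg N$ snapshots
generically reveal the entire game.

\paragraph*{Moran dynamics in $d\times d$ games.---}
A population of $N$ agents uses $d\ge2$ strategies. Its state is the vector $n$
of abundances, and $x=n/N$ lies in the simplex $\Delta$ with vertices
$e_1,\dots,e_d$. The payoff matrix $A=(a_{ij})$ has strictly positive entries.
In each step a parent is drawn with probability proportional to its mean payoff
against the other $N-1$ agents, and its offspring replaces a uniformly chosen
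agent. With probability $m_i>0$ the offspring is assigned strategy $i$
regardless of its parent. Otherwise it inherits the parent's strategy. We put
$\mu=\sum_i m_i<1$ and $u=1-\mu$. The $m_i$ may be arbitrarily small, but they
do not depend on $N$.

The offspring thus has strategy $i$ with probability
\begin{equation}\label{g}
g_i^N(x)=u\,\frac{x_i[(Ax)_i-a_{ii}/N]}{\phi^N(x)}+m_i ,\qquad
\phi^N(x)=\sum_k x_k[(Ax)_k-a_{kk}/N],
\end{equation}
and the move $n\to n+e_i-e_j$ has probability $g_i^N(x)x_j$. The chain is
irreducible, and we write $\pi_N$ for its stationary distribution. The limits
of $g^N$ and $\phi^N$ as $N\to\infty$ are denoted by $g$ and
$\phi=x\cdot Ax$. Positive constants $c,C$ never depend on $N$ and may change
from line to line.

\paragraph*{Background fitness and other ambiguities.}
As observed in Ref.~\cite{CT}, a background fitness $1-w$ is absorbed by the
substitution $a_{ij}\to1-w+wa_{ij}$. Our $A$ is the matrix after this
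substitution. Multiplying $A$ by a positive number does not change the process,
so we call $A$ \emph{normalized} if its entries sum to one. Finally, if
$a_{ij}=r_is_j$ has rank one, then $g$ does not depend on the $s_j$, and
selection is frequency independent in a large population. This is why rank one
is excluded from the uniqueness statements.

\paragraph*{Fluctuations around a stable equilibrium.}
For given $m$, we call $A$ \emph{regular} if the mean-field equation
\begin{equation}\label{mf}
\dot x=g(x)-x
\end{equation}
has a linearly stable fixed point $x^*$ that attracts every trajectory in
$\Delta$. Then $x_i^*\ge m_i$, and the attraction is uniform by compactness.
Regularity is therefore an open condition. The neutral game, with
$\dot x=m-\mu x$, is regular, so every game is regular for small $w$. A game
with an interior evolutionarily stable strategy $\hat x$ is regular for small
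$\mu$. Indeed, $\hat x$ is linearly stable at $\mu=0$, and
$\sum_i\hat x_i\ln x_i$ grows at a rate of at least $c|x-\hat x|^2-\mu$.

We use $x_1,\dots,x_{d-1}$ as coordinates, set $p_d=0$, and introduce the usual
Hamiltonian of a jump process \cite{Kubo,Dykman},
\begin{equation}\label{H}
H(x,p)=\sum_{i,j}g_i(x)\,x_j\,(e^{p_i-p_j}-1).
\end{equation}
For a regular game there is a unique formal power series
$\Psi(p)=x^*\cdot p+\Psi_2+\Psi_3+\cdots$, with $\Psi_k$ homogeneous of degree
$k$, such that
\begin{equation}\label{HJ}
H(\nabla\Psi(p),p)=0 .
\end{equation}
To see this, let $J$ be the Jacobian of (\ref{mf}) at $x^*$. The part of degree
$k$ of (\ref{HJ}) expresses $p\cdot J\nabla\Psi_k$ through lower terms. The
operator $\Psi_k\mapsto p\cdot J\nabla\Psi_k$ is invertible, because its
eigenvalues are sums of $k$ eigenvalues of $J$. We write
$\kappa_k=\nabla^k\Psi(0)$. The matrix $S=\kappa_2$ solves the Lyapunov
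equation $JS+SJ^T+H_{pp}(x^*,0)=0$ and is positive definite.

For any real $d\times d$ matrix $B$ we also define
\begin{equation}\label{h}
h_B(x,p)=\sum_{i,j}\bigl[u\,x_i(Bx)_i+m_i\,x\cdot Bx\bigr]\,x_j\,
(e^{p_i-p_j}-1).
\end{equation}
This function is linear in $B$, and $h_A=\phi H$. The following lemma is the
extensivity property of Kubo, Matsuo and Kitahara \cite{Kubo}, in the
stationary form that we need.

\begin{lemma}\label{L1}
For a regular game and every $k\ge1$, we have $\E|x-x^*|^k=O(N^{-k/2})$ under
$\pi_N$, and the $k$th cumulant tensor of $n$ equals $N\kappa_k+O(1)$.
\end{lemma}

\noindent{\it Proof.}
Let $x(t)$ solve (\ref{mf}) with $x(0)=x$, and choose $T$ such that
$|x(T)-x^*|\le|x-x^*|/2$ throughout $\Delta$. The function
$U(x)=\int_0^T|x(t)-x^*|^2dt$ is smooth and comparable to $|x-x^*|^2$, and
$(g-x)\cdot\nabla U\le-cU$. One step of the chain changes $Y=1+NU$ by at most
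$C(Y/N)^{1/2}$, and the conditional mean of the change is at most $(C-cY)/N$.
The mean change of $Y^k$ is hence at most $(C_kY^{k-1}-ckY^k)/N$. Stationarity
and induction give $\E Y^k=O(1)$, which proves the moment bounds.

The same bounds hold for the probability distribution
$\nu\propto\pi_N/\phi^N$. Put $\Psi^N=N^{-1}\ln\E_\nu e^{p\cdot n}$.
Stationarity, tested against $e^{p\cdot n}$, reads
\begin{equation}\label{tilt}
e^{-N\Psi^N}\,\E_\nu\bigl[e^{p\cdot n}\,
\bigl(h_A(x,p)+N^{-1}\tilde h(x,p)\bigr)\bigr]=0 ,
\end{equation}
where $h_A$ and $\tilde h$ are polynomials in $x$ that vanish at $p=0$. In
(\ref{tilt}), each monomial in $x$ becomes a sum of products of derivatives of
$\Psi^N$, and a derivative of order $e$ carries a factor $N^{1-e}$.

Consider the part of degree $k\ge2$ in $p$. Each of its terms has a bounded
coefficient depending on $\bar x=\nabla\Psi^N(0)$, an explicit monomial in $p$
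of degree $q\ge1$, and a factor $N^{-l}$. It also has $a\ge0$ factors
$\Psi^N_{k_b}$ with $k_b\ge2$, differentiated $e_b\ge1$ times. Here
$l\ge\sum_b(e_b-1)$ and $k=q+\sum_b(k_b-e_b)$, so that
\begin{equation}\label{count}
\sum_b(k_b-2)-2l\le k-q-a-l .
\end{equation}
The terms with $a=q=1$ and $l=0$ add up to $p\cdot\bar J\nabla\Psi^N_k$, where
$\bar J\to\phi(x^*)J$. This operator has a bounded inverse for large $N$. For
all other terms with $a\ge1$, the right side of (\ref{count}) is at most $k-3$.

Suppose that $\Psi^N_k=O(N^{(k-2-j)_+/2})$ for all $k\ge2$. For $j=0$ this
follows from the moment bounds. Each of the other terms is then $O(N^{E/2})$,
with $E=\sum_b(k_b-2-j)_+-2l\le(k-3-j)_+$. So the hypothesis holds for $j+1$,
and by induction every $\Psi_k^N$ is bounded.

All terms with $l\ge1$ are now $O(1/N)$. The part of degree one gives
$\bar x=x^*+O(1/N)$, and induction on $k$ gives $\Psi_k^N=\Psi_k+O(1/N)$.
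Finally, $\ln\E_{\pi_N}e^{p\cdot n}-N\Psi^N$ equals, up to a constant, the
logarithm of $e^{-N\Psi^N}\E_\nu[\phi^Ne^{p\cdot n}]$. The latter function has
bounded Taylor coefficients and is bounded below at $p=0$. \eop

\paragraph*{Rock-paper-scissors: a game hidden from the variance.}
Take $d=3$, $m_i=\mu/3$ and
\begin{equation}
A=\begin{pmatrix}1&1+s&1-s\\1-s&1&1+s\\1+s&1-s&1\end{pmatrix},\qquad |s|<1 .
\end{equation}
This game is regular: the eigenvalues of $J$ have real part $-\mu$, and
$\sum_i\ln x_i$ increases away from the center. For this example we choose
$\sum_ip_i=0$ in place of $p_d=0$. Write $(Rp)_i=p_{i+1}-p_{i-1}$,
$Q_1=\sum_ip_i^3$ and $Q_2=\sum_ip_i^2(Rp)_i$. Equation (\ref{HJ}) gives
\[
\Psi_2=\frac{|p|^2}{6\mu},\qquad
3\mu\Psi_3+\frac{us}{3}\,Rp\cdot\nabla\Psi_3
=\frac{2-\mu}{6\mu}\,Q_1+\frac{us(2+\mu)}{18\mu^2}\,Q_2 .
\]
Since $Rp\cdot\nabla Q_1=3Q_2$ and $Rp\cdot\nabla Q_2=-9Q_1$, the coefficient
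of $Q_2$ in $\Psi_3$ is $us/[9(3\mu^2+u^2s^2)]$. Lemma~\ref{L1} yields
\begin{equation}\label{rps}
\E\bigl[(n_1-n_2)(n_2-n_3)(n_3-n_1)\bigr]
=-\frac{4Nus}{3(3\mu^2+u^2s^2)}+O(1).
\end{equation}
The Gaussian approximation is that of neutral evolution for every $s$. The sign
of the third moment (\ref{rps}), however, tells which way the cycle of
dominance runs.

\paragraph*{Uniqueness for an arbitrary payoff matrix.}
We now drop regularity, and treat the mutation probabilities as unknown too.

\begin{theorem}\label{T1}
Let $\mathcal K$ be a compact set of parameters $\theta=(A,m)$ as above, with
$A$ normalized and of rank at least two. There are $c>0$ and $N_0$ such that,
for all $N\ge N_0$ and $\theta,\theta'\in\mathcal K$, the corresponding
stationary distributions satisfy
\begin{equation}\label{lip}
\max_n\left|\ln\frac{\pi_N'(n)}{\pi_N(n)}\right|\ge c\,N\,|\theta'-\theta| .
\end{equation}
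In particular, $\theta\mapsto\pi_N$ is injective on $\mathcal K$ for each
$N\ge N_0$.
\end{theorem}

Thus even knowledge of $\pi_N$ up to factors $e^{o(N)}$ fixes the game. The
proof uses states close to a vertex of $\Delta$. Such a state is entered mostly
by a birth of the majority strategy, so the master equation isolates the
probability of that birth. The first ingredient is a bound of the type called
finite energy in percolation theory.

Label the agents, and let each offspring take the label of the agent it
replaces. A configuration $\sigma\in\{1,\dots,d\}^N$ with abundances $n$ then
has stationary probability $P(\sigma)=\pi_N(n)\prod_in_i!/N!$.

\begin{lemma}\label{L2}
If $\sigma$ and $\sigma'$ differ in one agent, then $P(\sigma')\le CP(\sigma)$
for large $N$, uniformly on compact parameter sets.
\end{lemma}

\noindent{\it Proof.}
Let $m_*=\min_im_i$. From any configuration, the next $N$ steps update every
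label and produce $\sigma$ with probability at least $N!\,(m_*/N)^N$. Hence
$P(\sigma)\ge(m_*/e)^N$. The probability that at least $N/(2d)$ labels receive
no update in $LN$ steps is at most $2^Ne^{-LN/(2d)}$. Fix an integer $L$ for
which this is at most $\frac12(m_*/e)^N$.

Suppose first that agent $s$ has strategy $j$ in $\sigma$ and strategy $i$ in
$\sigma'$, and that $n_j\ge N/d$ in $\sigma$. Run the stationary chain for $LN$
steps and condition it to end in $\sigma$. With probability at least $1/2$, at
least half of the labels that end with strategy $j$ have been updated. By
symmetry among these labels, $s$ has been updated with conditional probability
at least $1/4$.

In each such history, change the strategy written at the last update of $s$
from $j$ to $i$. Keep the labels and the written strategies of all other steps.
This maps the histories injectively to histories that end in $\sigma'$. The
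probability of the altered step is multiplied by at least $m_*$. That of each
later step is multiplied by at least $1-C/N$, because $g^N$ is Lipschitz and
bounded below. Therefore
$P(\sigma')\ge\frac14m_*(1-C/N)^{LN}P(\sigma)\ge cP(\sigma)$.

Conversely, a single step gives $\pi_N(n)\ge\pi_N(n')\,m_*n_i'/N$, where $n'$
belongs to $\sigma'$. Hence
$P(\sigma')/P(\sigma)=\pi_N(n')n_i'/[\pi_N(n)n_j]\le d/m_*$. For a general pair
$\sigma,\sigma'$, compare both with the configuration in which $s$ takes the
most frequent strategy of the other agents. \eop

The second ingredient is algebraic. For a real matrix $B$ put
\begin{equation}\label{Gamma}
\Gamma_i^B(x)=x_i\sum_jx_j\bigl[(Bx)_i(Ax)_j-(Ax)_i(Bx)_j\bigr].
\end{equation}

\begin{lemma}\label{L3}
Let $A$ be positive and of rank at least two. Suppose that for every $v$
\begin{equation}\label{vertex}
|\Gamma_v^B(x)|\le C\sum_{i\ne v}x_i\,|\Gamma_i^B(x)|
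\qquad\text{for all $x\in\Delta$ near $e_v$.}
\end{equation}
Then $B$ is a multiple of $A$.
\end{lemma}

\noindent{\it Proof.}
By homogeneity we may take $x=e_v+t$ with small $t\ge0$ and $t_v=0$. For
$i\ne v$ we have $\Gamma^B_i=O(|t|)$, so $\Gamma^B_v=O(|t|^2)$. The vanishing
of its linear part says that $b_{vv}a_{jv}=a_{vv}b_{jv}$ for all $j$. As this
holds for every $v$, we get $b_{jl}=a_{jl}c_l$ with real numbers $c_l$.

Replacing $B$ by $B-c_vA$ leaves $\Gamma^B$ unchanged and makes $Bx=O(|t|)$.
Thus $\Gamma^B_i=O(|t|^2)$ for $i\ne v$, and (\ref{vertex}) improves to
$\Gamma^B_v=O(|t|^3)$. The vanishing of the quadratic part gives
\begin{equation}\label{minor}
(c_l-c_v)D^v_{jl}+(c_j-c_v)D^v_{lj}=0,\qquad
D^v_{jl}=a_{vv}a_{jl}-a_{jv}a_{vl},
\end{equation}
for all $v,j,l$.

We claim that columns $v$ and $l$ of $A$ are proportional whenever
$c_v\ne c_l$. Taking $j=l$ in (\ref{minor}) gives $a_{vv}a_{ll}=a_{vl}a_{lv}$.
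So the ratio $a_{jl}/a_{jv}$ has the same value at $j=v$ and at $j=l$. If
$c_j=c_v$, then $D^v_{jl}=0$ and the ratio has this value at $j$ too. The case
$c_j=c_l$ is symmetric.

If $c_v,c_l,c_j$ are distinct, then all three principal $2\times2$ minors on
these indices vanish. Rename the three indices so that $c_v$ lies between the
other two values. With $\tau=a_{jv}a_{vl}/(a_{vv}a_{jl})>0$ we have
\[
D^v_{jl}=a_{vv}a_{jl}(1-\tau),\qquad D^v_{lj}=a_{vv}a_{lj}(1-1/\tau).
\]
Unless $\tau=1$, the two terms in (\ref{minor}) are nonzero and have the same
sign. Hence $\tau=1$, and the $3\times3$ submatrix has rank one. This proves
the claim.

If the $c_l$ were not all equal, any two columns would be proportional, either
directly or through a third column. Then $A$ would have rank one. \eop

\noindent{\it Proof of Theorem~\ref{T1}.}
Let $\delta=|\theta'-\theta|$, $\gamma=g'-g$ and $\ell=\ln(\pi_N'/\pi_N)$.
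Suppose that $|\ell|\le\varepsilon N$ with $\varepsilon>0$. We first show that
\begin{equation}\label{key}
|\gamma_v(y)|\le C\Bigl(\sum_{i\ne v}y_i|\gamma_i(y)|+\delta\rho
+\frac{\varepsilon}{\rho}\Bigr)
\end{equation}
whenever $y\in\Delta$, $y_v\ge3/4$, $0<\rho<1/8$, and $N\ge d/\rho$ is large.
The constant depends only on $\mathcal K$.

Write $n^{ij}=n-e_i+e_j$ and $x^{ij}=n^{ij}/N$. The master equation at $n$ is
\begin{equation}\label{master}
\sum_{i,j}r_{ij}\,g_i^N(x^{ij})=1,\qquad
r_{ij}=\frac{\pi_N(n^{ij})}{\pi_N(n)}\,x_j^{ij},
\end{equation}
where terms with $n_i=0$ are omitted. The quotient $r_{ij}/x_i$ is a ratio
$P(\sigma')/P(\sigma)$ as in Lemma~\ref{L2}. Hence $cx_i\le r_{ij}\le Cx_i$.

We localize by a quadratic penalty, as in the theory of viscosity solutions.
Let $n$ maximize $\ell(n)-N\varepsilon|x-y|^2/\rho^2$. Comparison with a
lattice point within distance $\rho$ of $y$ gives $|x-y|\le2\rho$. Comparison
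with the neighbors of $n$ gives $\ell(n^{ij})-\ell(n)\le C\varepsilon/\rho$.
The master equation for $\pi_N'$ therefore implies
$1\le e^{C\varepsilon/\rho}\sum_{i,j}r_{ij}\,{g'}_i^{N}(x^{ij})$. Subtracting
(\ref{master}), we find
\[
\sum_{i,j}r_{ij}\,({g'}_i^{N}-g_i^N)(x^{ij})\ge-C\varepsilon/\rho .
\]
The function (\ref{g}) is smooth in $(x,1/N,\theta)$. Thus
$({g'}^{N}-g^N)(x^{ij})=\gamma(y)+O(\delta\rho)$ and $|\gamma|\le C\delta$.
Moreover $r_{vj}\ge c$ and $r_{ij}\le C(y_i+2\rho)$. This bounds $-\gamma_v(y)$
by the right side of (\ref{key}). Exchanging $\theta$ and $\theta'$ bounds
$+\gamma_v(y)$, and (\ref{key}) follows.

If the theorem were false, there would be a sequence of pairs with
$N\to\infty$, $\delta>0$ and $\varepsilon/\delta\to0$. Along a subsequence,
$\theta$ and $\theta'$ converge in $\mathcal K$, and $(\theta'-\theta)/\delta$
converges to a unit vector $(B,\hat m)$. The entries of $B$ sum to zero. The
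exact identity
\[
\gamma_i=u'\,\frac{\Gamma_i^{A'-A}}{\phi\,\phi'}
-(\mu'-\mu)\frac{x_i(Ax)_i}{\phi}+m_i'-m_i
\]
shows that $\gamma_i/\delta$ converges to
$\hat\gamma_i=u'\Gamma_i^B/(\phi\phi')-\hat\mu\,x_i(Ax)_i/\phi+\hat m_i$. Here
$\hat\mu=\sum_i\hat m_i$, and the parameters take their limiting values.

Divide (\ref{key}) by $\delta$, pass to the limit, and then let $\rho\to0$.
This gives $|\hat\gamma_v(y)|\le C\sum_{i\ne v}y_i|\hat\gamma_i(y)|$. At
$y=e_v$ we obtain $\hat m_v=\hat\mu$ for every $v$, and so $\hat m=0$. What
remains is (\ref{vertex}). By Lemma~\ref{L3}, $B$ is a multiple of $A$. Its
entries sum to zero, so $B=0$, which is a contradiction. \eop

The matrix form of the payoffs is essential here. Let $d\ge3$, and let $k$ be a
state of $N-1$ agents. For $a=1,2,3$, add $\pm\eta/\pi_N(k+e_a)$ to the
probability of an offspring of strategy $a\pm1$ (mod 3) in the state $k+e_a$.
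The resulting probability currents cancel. For small $\eta$ this is a different
birth rule with exactly the same stationary distribution.

\paragraph*{Reconstruction from finitely many cumulants.}
Theorem~\ref{T1} relies on states that may be exponentially rare. For regular
games the same information is present in the typical fluctuations. From now on
$m$ is known. For a regular $A$, define the linear space
\begin{equation}\label{Lr}
\mathcal L_r=\bigl\{B\in\R^{d\times d}:\
h_B(\nabla\Psi(p),p)=O(|p|^{r+1})\bigr\}.
\end{equation}
Since $h_B(x,0)=0$, this is an explicit homogeneous linear system for $B$ whose
coefficients are polynomials in $\kappa_1,\dots,\kappa_r$. It is solved by $A$
and by every other regular matrix with the same $\kappa_1,\dots,\kappa_r$.
Hence $\mathcal L_r=\R A$ means that these cumulants determine the game by
linear algebra.

\begin{theorem}\label{T2}
\begin{enumerate}
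\item[(i)] For every regular $A$, $\dim\mathcal L_2\ge1+d(d-1)/2$. All matrices
of $\mathcal L_2$ close to $A$ are regular and have the same $\kappa_1$ and
$\kappa_2$ as $A$.
\item[(ii)] There is an integer $r(d)$ such that $\mathcal L_{r(d)}=\R A$ for
every $m$ and every regular $A$ of rank at least two.
\item[(iii)] For each $m$, we have $\mathcal L_3=\R A$ on an open subset
$\mathcal G$ of the regular matrices whose complement among them has measure
zero.
\end{enumerate}
\end{theorem}

\noindent{\it Proof of (i).}
Orders one and two impose $(d-1)+d(d-1)/2$ equations on $d^2$ unknowns.
Regularity is open. For a regular $B$, these equations say that $x^*$ is its
fixed point and that $S$ solves its Lyapunov equation. \eop

\noindent{\it Proof of (ii).}
Let $B$ belong to every $\mathcal L_r$. We transport this information from
$x^*$ to the vertices along optimal fluctuation paths, which are orbits of
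$\dot x=H_p$, $\dot p=-H_x$ \cite{Dykman}.

The point $(x^*,0)$ is a hyperbolic fixed point of this analytic flow, with the
eigenvalues of $J$ and their negatives. Its unstable manifold $\Lambda$ is a
connected, immersed, analytic Lagrangian manifold contained in $\{H=0\}$. By
the Lyapunov equation, it is tangent to $x-x^*=Sp$. Near the fixed point it is
therefore the graph of the gradient of an analytic function of $p$. That
function solves (\ref{HJ}), so its Taylor series is $\Psi$. The identity
theorem now gives $h_B=0$ on all of $\Lambda$.

Next we show that $\Lambda$ has a point above almost every $x\in\Delta$. By
Lemma~\ref{L2} and its proof, the functions $-N^{-1}\ln P$ of $x$ are uniformly
bounded and uniformly Lipschitz. By Stirling's formula, $-N^{-1}\ln\pi_N$
converges uniformly along a subsequence to a function $V$ for which
$V-\sum_ix_i\ln x_i$ is Lipschitz. At every interior point of
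differentiability, $p=\nabla V(x)$ thus satisfies
\begin{equation}\label{pb}
c\,x_i/x_j\le e^{p_i-p_j}\le C\,x_i/x_j .
\end{equation}
Suppose that $\psi$ is smooth and $V-\psi$ has a strict local maximum at an
interior point. Applying (\ref{master}) at nearby maxima of
$-N^{-1}\ln\pi_N-\psi$ and passing to the limit gives $H(x,\nabla\psi)\le0$
there. At a strict local minimum we get $H(x,\nabla\psi)\ge0$. So $V$ is a
viscosity solution of $H(x,\nabla V)=0$ in the interior of $\Delta$.

We use the standard theorem on backward characteristics
\cite{CS,Rifford,Fathi}. Let $H$ be smooth for $x$ in an open set, with
$H_{pp}$ positive definite, and superlinear in $p$ locally uniformly in $x$.
Let $V$ be a locally Lipschitz viscosity solution of $H(x,\nabla V)=0$ that is
differentiable at $x_0$. Then the Hamiltonian orbit through
$(x_0,\nabla V(x_0))$ satisfies $p(t)=\nabla V(x(t))$ for $t\le0$, as long as
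$x(t)$ stays in the open set. Our $H$ meets these hypotheses in the interior of
$\Delta$.

Along such an orbit, (\ref{pb}) gives for every $k=1,\dots,d$
\[
\dot x_k=g_k\sum_jx_je^{p_k-p_j}-x_k\sum_ig_ie^{p_i-p_k}\le Cx_k-c .
\]
Backward in time the orbit is therefore repelled from the boundary. It exists
for all $t\le0$ and stays in a compact set. Since $H(x,p)=H(x,0)=0$, strict
convexity gives $dV/dt=p\cdot H_p\ge c|p|^2$. As $V$ is bounded and $p(t)$ is
Lipschitz, $p(t)\to0$ for $t\to-\infty$. The backward limit set is then a
compact invariant set in $\{p=0\}$, where the flow is (\ref{mf}). By regularity
it is the single point $(x^*,0)$. Hence $(x_0,\nabla V(x_0))\in\Lambda$.

It follows that $h_A$ and $h_B$ both vanish at $(x,\nabla V(x))$ for almost
every $x$. From (\ref{h}), (\ref{Gamma}) and $\sum_i\Gamma_i^B=0$ we have
\begin{equation}\label{id}
\phi\,h_B-(x\cdot Bx)\,h_A
=u\Bigl(\sum_i\Gamma_i^Be^{p_i}\Bigr)\Bigl(\sum_jx_je^{-p_j}\Bigr).
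\end{equation}
So $\sum_i\Gamma_i^Be^{p_i}=0$ at these points. Together with (\ref{pb}) this
gives (\ref{vertex}) almost everywhere near each vertex, and then everywhere
near it by continuity. Lemma~\ref{L3} yields $\bigcap_r\mathcal L_r=\R A$.
Since the spaces decrease, $\mathcal L_r=\R A$ for some finite $r$.

It remains to choose $r$ uniformly. Consider the ring of rational functions of
$(x,A,m)$ whose denominators vanish at no triple $(x^*,A,m)$ belonging to a
regular game. It is a localization of a polynomial ring, and hence Noetherian.
By the recursion for $\Psi_k$, it contains all coefficients of the systems
(\ref{Lr}). The minors of size $d^2-1$ of these systems generate an increasing
chain of ideals, which becomes constant at some $r(d)$. At a regular game of
rank at least two, some minor of some system is nonzero. Then a minor of the
system of order $r(d)$ is nonzero there as well. \eop

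\noindent{\it Proof of (iii).}
As in Ref.~\cite{RH}, we reduce a generic rank statement to one example. Scale
$A$ so that $\phi(x^*)=1$. The fixed point condition becomes
$(Ax^*)_i=(x_i^*-m_i)/(ux_i^*)$, which determines the last column of $A$ from
$x^*$ and the other columns. These data are smooth coordinates on the regular
matrices up to scale, and they range over an open subset of $\R^{d^2-1}$. The
minors of the third-order system are rational functions of them, without poles
on this set. It is therefore enough to find one regular game with
$\mathcal L_3=\R A$.

Take $x^*=m/\mu$ and $a_{ij}=1-\beta+\beta\delta_{ij}/x_i^*$ with small
$\beta<0$. This game is close to neutral, so it is regular, with fixed point
$x^*$. Write $x_i=x_i^*(1+\xi_i)$ and $\langle f\rangle=\sum_ix_i^*f_i$, and
take products of vectors componentwise. Then $\langle\xi\rangle=0$ and
$(Ax)_i=1+\beta\xi_i$. With $\alpha=\mu-u\beta>0$,
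\begin{equation}\label{z}
z_i:=\frac{x_i}{g_i}=1+\alpha\xi_i+(\alpha^2-\alpha-u\beta)\,\xi_i^2
+u\beta\langle\xi^2\rangle+O(|\xi|^3).
\end{equation}
The momentum $p_i^0=\ln(z_i/z_d)$ solves $H(x,p^0)=0$ exactly. By (\ref{z}), it
agrees up to $O(|\xi|^3)$ with the gradient of a combination of
$\langle\xi^2\rangle$ and $\langle\xi^3\rangle$. Since $H_p(x^*,0)=0$, the
Legendre transform of that cubic solves (\ref{HJ}) through order three. By
uniqueness, $\Lambda$ is given near $x^*$ by $p=p^0+O(|\xi|^3)$.

Let $B\in\mathcal L_3$. The first-order equation says
$\partial_ph_B(x^*,0)=0$, so $h_B(x,p^0)=O(|\xi|^4)$. By (\ref{id}),
\begin{equation}\label{cov}
\sum_ix_i(Bx)_i(z_i-\bar z)=O(|\xi|^4),\qquad
\bar z=\sum_jx_j(Ax)_jz_j/\phi .
\end{equation}
The linear part of (\ref{cov}) shows that $Bx^*$ has equal components.
Subtracting a multiple of $A$, we may assume $Bx^*=0$. Then
$(Bx)_i=(\Omega\xi)_i+\lambda(\xi)$, where $\Omega$ is a linear map of the
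space $\langle\xi\rangle=0$ into itself and $\lambda$ is a linear form.
Inserting (\ref{z}) into (\ref{cov}) gives
\[
\alpha\langle\xi\,\Omega\xi\rangle
+(\alpha^2-u\beta)\langle\xi^2\,\Omega\xi\rangle
-\alpha\beta\,\lambda(\xi)\langle\xi^2\rangle=O(|\xi|^4).
\]
All three coefficients are nonzero. The quadratic part says that $\Omega$ is
antisymmetric for the scalar product $\langle\xi\,\xi'\rangle$.

Call $\xi$ two-valued if its components take exactly two values. For such a
vector, $\xi^2$ is a combination of $\xi$ and a constant, so
$\langle\xi^2\,\Omega\xi\rangle=0$ and hence $\lambda(\xi)=0$. The two-valued
vectors span the space, so $\lambda=0$. Now
$\langle\xi^2\,\Omega\xi\rangle=0$ for all $\xi$, which means that the
rotations $e^{t\Omega}$ preserve $\langle\xi^3\rangle$. They must permute its
critical points on the sphere $\langle\xi^2\rangle=1$. These are the finitely
many two-valued unit vectors. By continuity in $t$ each of them is fixed, so
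$\Omega=0$ and $B=0$. \eop

\paragraph*{How many snapshots are needed.}
A snapshot is one sample from $\pi_N$, and $M=M(N)$ is the number of
independent snapshots. For a regular game, let $G_N$ be the discrete Gaussian
distribution on the states,
\begin{equation}
G_N(n)\propto e^{-NW(x)},\qquad W(x)=\tfrac12(x-x^*)\cdot S^{-1}(x-x^*).
\end{equation}

\begin{theorem}\label{T3}
Let $N$ and $m$ be known, and let $A$ be regular.
\begin{enumerate}
\item[(i)] We have $\sum_n\bigl(\sqrt{\pi_N(n)}-\sqrt{G_N(n)}\bigr)^2\le C/N$.
Consequently, the total variation distance between $M$ snapshots and $M$
independent samples of $G_N$ is at most $C\sqrt{M/N}$.
\item[(ii)] If $\mathcal L_r=\R A$ and $M/N^{r-2}\to\infty$, the empirical
cumulants yield an estimate of the normalized matrix with error
$O(N^{r/2-1}M^{-1/2}+N^{-1})$ in probability.
\item[(iii)] An estimator of the normalized matrix that is consistent as
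$N\to\infty$ for all $A\in\mathcal G$ exists if and only if $M/N\to\infty$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{T2}(ii), part (ii) shows that polynomially many snapshots
suffice for every regular game of rank at least two.

\medskip
\noindent{\it Proof of (i).}
We use the entropy production inequality of the relative entropy method
\cite{Yau,JM}. Let $T$ be the transition matrix, $f=\pi_N/G_N$ and
$Z=(G_NT)/G_N-1$. Apply $(\sqrt z-1)^2\le z-1-\ln z$ to $z=f(n')/f(n)$, and
average with the weights $\pi_N(n)T(n,n')$. The logarithm drops out by
stationarity, which leaves
\begin{equation}\label{dir}
\mathcal D:=\sum_{n,n'}G_N(n)T(n,n')\bigl(\sqrt{f(n')}-\sqrt{f(n)}\bigr)^2
\le\E_{\pi_N}Z .
\end{equation}
The function $Z$ is uniformly bounded. Near $x^*$, Taylor expansion gives
$Z=H(x,\nabla W)+N^{-1}H_1(x)+O(N^{-2})$ with a smooth $H_1$. By (\ref{HJ}),
$H(x,\nabla W)=O(|y|^3)$, where $y=x-x^*$. On all states we therefore have
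\[
Z=Z_3(y)+N^{-1}[Z_0+Z_1(y)]+O(|y|^4+N^{-2}),
\]
with fixed homogeneous polynomials $Z_k$ of degree $k$. Now $\E_{G_N}Z=0$ and
$\E_{G_N}|y|^k=O(N^{-k/2})$, which forces $Z_0=0$. Under $\pi_N$,
Lemma~\ref{L1} gives $\E Z_1=O(N^{-1})$, $\E Z_3=O(N^{-2})$ and
$\E|y|^4=O(N^{-2})$. Thus $\mathcal D=O(N^{-2})$.

Take a lattice box in the coordinates $n_1,\dots,n_{d-1}$, centered near
$Nx^*$, with sides of order $N$ and at distance of order $N$ from the boundary.
Within it, steps to lattice neighbors have probability at least $c$, and the
weight $e^{-NW}$ varies by a bounded factor on each unit cell. Interpolate
$\sqrt f$ multilinearly on the cells. The weighted integral of its squared
gradient is at most $C\mathcal D$. By equivalence of norms on each cell, the
weighted sum of $(\sqrt f-b)^2$ over lattice points is at most a constant times
the corresponding integral, for any number $b$.

A Gaussian measure of covariance $NS$, conditioned on a convex set, satisfies
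$\mathrm{Var}\,F\le N\|S\|\,\E|\nabla F|^2$ \cite{BL}. Hence there is $b\ge0$
with
\[
\sum_{n\in\text{box}}\bigl(\sqrt{\pi_N(n)}-b\sqrt{G_N(n)}\bigr)^2
\le CN\mathcal D\le C/N .
\]
Both distributions give mass $O(N^{-2})$ to the complement of the box.
Comparing norms shows $b=1+O(N^{-1/2})$, and the first claim follows. The
second follows because the squared Hellinger distance is subadditive over
independent samples and bounds the squared total variation distance. \eop

\noindent{\it Proof of (ii).}
All moments of $\sqrt N(x-x^*)$ are bounded, so its empirical moments have
errors $O(M^{-1/2})$ in probability. By Lemma~\ref{L1}, the $k$th empirical
cumulant of $n$, divided by $N$, estimates $\kappa_k$ with error
$O(N^{k/2-1}M^{-1/2}+N^{-1})$. Insert these estimates into the linear system
(\ref{Lr}), choose a unit vector $B$ with the smallest residual, and normalize
it. The exact system has kernel $\R A$ and is bounded below on the orthogonal
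complement of this line. So the error in $B$ is at most a constant times the
error in the coefficients. \eop

\noindent{\it Proof of (iii).}
Sufficiency is (ii) with $r=3$. For necessity, take any $A\in\mathcal G$. Since
$\mathcal G$ is open, Theorem~\ref{T2}(i) provides $A'\in\mathcal G$ that is
not proportional to $A$ and has the same $G_N$. By (i),
$\sum_n\sqrt{\pi_N(n)\pi_N'(n)}\ge1-C/N$. For $M$ snapshots this affinity is
raised to the power $M$. The two error probabilities of any test between $A$
and $A'$ therefore add up to at least $\frac12(1-C/N)^{2M}$. This does not tend
to zero along a subsequence on which $M/N$ is bounded, so no estimator is
consistent at both matrices. \eop

{\it In summary,} the stationary distribution of a large Moran population with
fixed parent-independent mutation retains every positive payoff matrix of rank
at least two, up to a factor. For regular games, the Gaussian approximation
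loses at least $d(d-1)/2$ of the remaining parameters, such as the direction of
a dominance cycle. Generically the loss cannot be noticed with $M\ll N$
snapshots, and the third cumulant repairs it completely with $M\gg N$. Our
proofs give no explicit values for $N_0$ or $r(d)$, and the constants are not
uniform as $\mu\to0$ or $d\to\infty$. It remains open whether polynomially many
snapshots also suffice for games with several attractors or with chaotic
dynamics.

\end{document}
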